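# The Cost of Robustness in Every Norm: Tight Bounds for Robust Memorization in ReLU Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A model robustly memorizes $N$ labeled points in $\mathbb R^d$ at ratio $\rho$ if it is correct on a ball around each point whose radius is a fraction $\rho$ of the largest feasible one. We determine the cost of this task for every norm, up to polylogarithmic factors in the cost and in $\rho$. Let $2^{h(\rho)}$ be the least number of facets of a polytope lying between the balls of radii $\rho$ and $1$. Then about $Nh(\rho)$ bits are necessary and sufficient, and ReLU networks with arbitrary real weights need at least about $\sqrt{Nh(\rho)}$ parameters. For every symmetric norm and $N\ge\mathrm{poly}(d)$, ReLU networks attain the first bound with no error and the second with arbitrarily small error. For $\ell_p$ with $1\le p<\infty$, $N\ge d$ and $\rho$ bounded away from $1$, the number of parameters needed for arbitrarily small error is
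$$\tilde\Theta\Big(\sqrt{N(1+\rho^{r}d)}+d+\rho^{r/(r-1)}d^2\Big),\qquad r=\max\{2,p\}.$$

## 1 Introduction

How large must a neural network be to fit any $N$ labeled points? For ReLU networks and separated data, the answer is $\tilde\Theta(\sqrt N)$ parameters beyond the input layer. The lower bound comes from the VC-dimension (Goldberg and Jerrum, 1995), and the construction is due to Vardi et al. (2022). Yang and Yang (2026) study the finer dependence on width and depth.

**Robust memorization** also asks that the prediction survive every small perturbation of a training point. The size of a perturbation is measured in a norm, which specifies the threat model. Its largest allowed size is $\rho$ times half the distance between the classes. We ask how the cost depends on $\rho$, and which feature of the norm governs it.

### 1.1 What Was Known Before?

The closest work is that of Kim, Moon and Yun (2025), who treat the $\ell_p$ norms. Write $\gamma_p=d^{|1/2-1/p|}$.

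**Earlier Lower Bounds.** For $\rho$ bounded away from $1$, they prove that $\Omega(\sqrt N+d+\rho^2d\min\{N,d\})$ parameters are necessary when $p\ge2$. For $p<2$, $\rho$ is replaced by $\rho/\gamma_p$. A bound of order $\sqrt{Nd}$ is known as $\rho\to1$ (Li et al., 2022; Kim et al., 2025). The law of robustness (Bubeck and Sellke, 2021; Shmalo, 2026) concerns a related quantity, the Euclidean Lipschitz constant, for bounded weights or two layers.

**Earlier Upper Bounds.** Apart from the input layer, Kim et al. obtain

- $\tilde O(\sqrt N)$ parameters when $\gamma_p\rho\le 1/(5N\sqrt d)$;
- $\tilde O(Nd^{1/4}(\gamma_p\rho)^{1/2})$, with arbitrarily small error, from there up to $\gamma_p\rho= 1/(5\sqrt d)$;
- $\tilde O(Nd^2(\gamma_p\rho)^4)$ from there up to $\gamma_p\rho=1$.

The constructions of Yu et al. (2024) and Egosi et al. (2025) have size at least linear in $N$. Kim et al. match their bounds in the first range and leave the others open.

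### 1.2 Summary of Results

- **A Law for Every Norm.** Robust memorization costs about $h(\rho)$ bits per point, and hence at least about $\sqrt{Nh(\rho)}$ real parameters. As a consequence, no norm requires more bits than the Euclidean one, up to logarithms.
- **Matching Networks for Symmetric Norms.** ReLU networks attain both bounds for every norm invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$, top-$k$ and Orlicz norms.
- **Explicit Rates for $\ell_p$.** For $N\ge d$ and $\rho$ bounded away from $1$, the following rates are tight up to polylogarithmic factors.

| Norm | Bits | Parameters (arbitrarily small error) |
|---|---|---|
| $1\le p\le2$ | $N(1+\rho^2d)$ | $\sqrt{N(1+\rho^2d)}+d+\rho^2d^2$ |
| $2<p<\infty$ | $N(1+\rho^pd)$ | $\sqrt{N(1+\rho^pd)}+d+\rho^{p/(p-1)}d^2$ |
| $p=\infty$, $\rho\le1/\mathrm{polylog}(Nd)$ | $N$ | $\sqrt N+d+\rho d^2$ |

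Arbitrarily small error is the relaxation that Kim et al. use in their middle range. The error disappears if threshold units are allowed. With ReLU units only, we remove it for $\ell_p$ at the price of a factor polynomial in $d$. We do not claim that this factor is optimal.

## 2 Preliminaries

### 2.1 Notation

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and open balls $\mathcal B(x,\rho)$. The norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. In that case we normalize $\|e_1\|=1$.

Logarithms are binary, and $c,C$ are positive constants that may change from line to line. Let $N\ge4$, let $R\ge3Nd$ bound the norm of the data, and put
$$L=\log(NdR/\rho),\qquad \Gamma=C_0\log^7(Nd),$$
where $C_0$ is a large absolute constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$ and of $1/(1-\rho)$. For $\ell_p$, the hidden constants and exponents may depend on $p$.

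### 2.2 Datasets and Robust Memorization

A *dataset* consists of at most $N$ pairs $(x_i,y_i)\in\mathbb R^d\times[N]$ with $\|x_i\|\le R$ and $\|x_i-x_j\|\ge2$ whenever $y_i\ne y_j$. We have scaled the data so that the robustness ratio is also the radius. Some dependence on $R$ is unavoidable for $o(N)$ parameters (Sontag, 1997), and the constructions of Vardi et al. and Kim et al. also carry factors of $\log R$.

**Definition 2.1.** A function $f$ *$\rho$-robustly memorizes* a dataset if $f=y_i$ on $\mathcal B(x_i,\rho)$ for every $i$. It does so *with error $\eta$* if, for every $i$, $f\ne y_i$ on at most a fraction $\eta$ of the volume of $\mathcal B(x_i,\rho)$.

Let $B^\star(\rho)$ be the logarithm of the size of the smallest family of functions that contains a $\rho$-robust memorizer of every dataset. This is the least number of dataset-dependent bits that a model must store, whatever its architecture.

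### 2.3 ReLU Networks

A network alternates affine maps with the coordinatewise function $\sigma(t)=\max\{t,0\}$. If its layers have sizes $d_0=d,d_1,\dots$, it has $\sum_l(d_{l-1}+1)d_l$ *parameters*. As in Kim et al., zero entries are counted unless we speak of nonzero parameters.

Let $P^\star(\rho)$ be the least $P$ such that, for every dataset and every $\eta>0$, some network with at most $P$ parameters $\rho$-robustly memorizes the dataset with error $\eta$. Requiring no error defines $P^\star_{\rm ex}(\rho)\ge P^\star(\rho)$.

### 2.4 The Quantity That Matters

**Definition 2.2.** A set $\Phi$ of linear functionals of dual norm at most $1$ is *$\tau$-norming* if $\max_{\phi\in\Phi}\phi(v)\ge\tau\|v\|$ for every $v$. For $\tau\in(0,1)$, $h(\tau)$ is the logarithm of the smallest size of such a set.

The functionals are the facets of the polytope in the abstract. The function $h$ is nondecreasing, and $h\ge\log(d+1)$. Informally, $h(\rho)$ bits are needed to name a direction that separates two $\rho$-balls at distance $2$.

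For $\ell_p$, let $q$ be the exponent conjugate to $p$, and put
$$r=\max\{2,p\},\qquad r'=\min\{2,q\},\qquad \kappa=1+\rho^rd,\qquad m=1+\rho^{r'}\min\{N,d\}.$$
In particular, $\kappa=1$ when $p=\infty$.

## 3 Necessary Number of Bits and Parameters

**Theorem 3.1.** For every norm and every $\rho\in(0,1)$,
$$B^\star(\rho)\ge \frac{c\,Nh(\rho/8)}{L},\qquad P^\star(\rho)\ge\frac{c\sqrt{Nh(\rho/16)}}{L}.$$

The second bound allows any depth and any real weights. For $\ell_p$ it combines with a separate requirement on the first layer.

**Theorem 3.2.** For $\ell_p$ with $1\le p\le\infty$, we have $h(\rho)=\Omega(\kappa)$. Moreover, on some dataset every network with sufficiently small error has first layer width $\Omega(m)$. Consequently,
$$P^\star(\rho)=\tilde\Omega\big(\sqrt{N\kappa}+dm\big).$$

The width bound improves that of Kim et al. for every $p\ne2$. The two terms involve conjugate exponents. Thus, as $p$ grows beyond $2$, robustness needs less memory but a wider first layer. The proofs are in Appendix A.

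## 4 Sufficient Number of Bits and Parameters

**Theorem 4.1.** Suppose $\Gamma\rho<1$, and write $h=h(\Gamma\rho)$.

1. For every norm, $B^\star(\rho)\le CN(h+L)$.
2. For every symmetric norm, each dataset is $\rho$-robustly memorized, with no error, by a ReLU network of depth $O(\log N)$ with $\tilde O(Nh+d)$ nonzero parameters of $O(L)$ bits each.
3. For every symmetric norm, $P^\star(\rho)=\tilde O(\sqrt{Nh}+d^C)$, where $C$ is an absolute constant.

A network with $P$ nonzero parameters of $O(L)$ bits has a description of $\tilde O(P)$ bits. So all three parts match Theorem 3.1 up to polylogarithmic factors in the bound and in $\rho$. Part 2 does so for $N\ge d$, and part 3 for $N\ge d^{2C}$.

**Corollary 4.2.** For every norm and every $\rho\in(0,1)$, $B^\star(\rho)=\tilde O(N(1+\rho^2d))$. For $\ell_p$, $B^\star(\rho)=\tilde\Theta(N\kappa)$ whenever $p<\infty$ or $\Gamma\rho<1$.

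For $\ell_p$, a second construction gives the correct additive term and also covers large $\rho$.

**Theorem 4.3.** Consider $\ell_p$ in either of the following regimes:

- *small ratio:* $1\le p\le\infty$ and $\Gamma\rho<1$;
- *large ratio:* $1\le p<\infty$, $N\ge d$ and $\Gamma\rho\ge1$.

Then
$$P^\star(\rho)=\tilde\Theta\big(\sqrt{N\kappa}+dm\big),\qquad P^\star_{\rm ex}(\rho)=\tilde O\big(m^2\sqrt{N\kappa}+m^3+dm\big).$$

The term $\sqrt N$ of classical memorization is therefore unchanged until $\rho$ reaches about $d^{-1/r}$, and it grows from that point on. With no error, the dependence on $N$ is still $\sqrt N$, and the bound is tight when $m=\tilde O(1)$. The proofs are in Appendix B.

## 5 Key Proof Ideas

### 5.1 Proof Sketch for Theorem 3.1

Place two oppositely labeled points at $z\pm v$. For a robust classifier, the distance to the complement of one class grows by at least $\rho$ along the segment between them. Its gradient must therefore correlate with $v$ on part of the segment.

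If $z$ is random and spread out, a point of the segment reveals almost nothing about $v$. The gradient there is then a linear functional chosen almost independently of $v$. So a nonlinear classifier succeeds with probability not much larger than a linear one, which is about $2^{-h}$. We use $N/2$ independent pairs and count the functions available to a network.

### 5.2 Proof Sketch for Theorems 4.1 and 4.3

**From Pairs to Datasets.** One separator for each pair would give $N^2$ separators. A tree whose cuts send the points near a threshold to both children needs only $O(N)$. This is the device of Indyk (2001) for nearest neighbors in $\ell_\infty$. The tree may be deep, but a leaf can be located with $O(\log N)$ questions about whole paths.

**Sparse Separators.** For symmetric norms, we replace an arbitrary norming set by short sums of fixed sparse features. We use random signed buckets (Charikar et al., 2002) and the decomposition into levels familiar from sketching and nearest neighbor search (Indyk and Woodruff, 2005; Błasiok et al., 2017; Andoni et al., 2017).

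**Sharing One Extraction.** Bit extraction (Bartlett et al., 1998; Vardi et al., 2022) reads a table of size $N$ with $\tilde O(\sqrt N)$ parameters. Robustness calls for about $h$ tables, and reading them separately costs $h\sqrt N$. We store data as residues modulo many primes, combine the selected weights into one integer, and extract digits only from that integer. Such packing is known from cryptography (Gentry and Ramzan, 2005; Smart and Vercauteren, 2014), as is the use of several copies to avoid collisions (Ishai et al., 2004).

## 6 Conclusion

The cost of robust memorization is governed by how well polytopes approximate the unit ball of the threat model. For $\ell_p$ this gives tight rates with two conjugate exponents, one for memory and one for width.

Three questions are not settled here. The first is the order of $P^\star_{\rm ex}$ when $m$ is large. The second is the order of $P^\star$ for $\rho\ge1/\Gamma$ when $d>N$ or $p=\infty$. The third is the sharp dependence on $1-\rho$.

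## Appendix A: Proofs for Section 3

We use the standard fact that any subset of a ball of radius $a$ has an $\varepsilon$-net of size at most $(1+2a/\varepsilon)^d$.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** There is a random pair $(z,v)$ with $\|z\|\le d$ and $\|v\|=1$ such that every fixed function $\rho$-robustly memorizes $\{(z+v,2),(z-v,1)\}$ with probability at most $2^{-ch(\rho/8)/L}$.

*Proof.* Let $\mathcal N$ be a $\rho/8$-net of the unit sphere with $|\mathcal N|\le(17/\rho)^d$. Define
$$\pi=\min_{\emptyset\ne V\subseteq\mathcal N}\ \max_{\|\phi\|_*\le1}\frac{|\{v\in V:\phi(v)\ge\rho/4\}|}{|V|}.$$
A greedy choice gives at most $1+\pi^{-1}\ln|\mathcal N|$ functionals such that each $v\in\mathcal N$ has $\phi(v)\ge\rho/4$ for one of them. These functionals are $\rho/8$-norming. Hence
$$\pi\le2d\ln(17/\rho)\,2^{-h(\rho/8)}.$$
Let $V$ attain the minimum. Take $v$ to be a uniform element of $V$ times a random sign, and take $z$ independent and uniform in $\mathcal B(0,d)$.

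Fix $f$, which we may assume is not identically $2$. The function $\psi(x)=\mathrm{dist}(x,\{f\ne2\})$ is $1$-Lipschitz. Robust memorization implies the event
$$E=\{\psi(z+v)\ge\rho,\ \psi(z-v)=0\}.$$
This event cannot hold for both $v$ and $-v$, so $\Pr[E]\le1/2$.

By Rademacher's theorem, $\nabla\psi$ exists almost everywhere and has dual norm at most $1$. By Fubini's theorem, almost surely
$$\psi(z+v)-\psi(z-v)=\int_{-1}^1\langle\nabla\psi(z+tv),v\rangle\,dt.$$
The integrand is at most $1$. On $E$, it is therefore at least $\rho/4$ on a set of $t$ of measure at least $\rho/2$.

Let $z'$ be uniform in $\mathcal B(0,d+1)$ and independent of $v$. Given $t$ and $v$, the density of $z+tv$ is at most $(1+1/d)^d\le e$ times that of $z'$. Thus
$$\frac\rho2\Pr[E]\le2e\Pr\big[\langle\nabla\psi(z'),v\rangle\ge\rho/4\big]\le2e\pi.$$
The two bounds give $\log(1/\Pr[E])\ge\max\{1,h(\rho/8)-CL\}\ge ch(\rho/8)/L$. ∎

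Take $\lfloor N/2\rfloor$ independent copies of this pair, and translate them by consecutive multiples of a vector of norm $2d+4$. The result is a dataset, since different copies are at distance at least $2$ and all norms are at most $3Nd$. A fixed function robustly memorizes it with probability at most $2^{-cNh(\rho/8)/L}$. A union bound gives the first inequality of Theorem 3.1. The second follows from the first and the next lemma.

**Lemma A.2.** $B^\star(\rho/2)\le CL\,P^\star(\rho)^2$.

*Proof.* Let $P=P^\star(\rho)$, so $P\ge d$. Choose a finite family of datasets such that every dataset is pointwise within $\rho/8$ of a member with the same labels. For each member, choose a network with at most $P$ parameters and error $\eta$.

Let $\mathcal Z$ be a $\rho/8$-net of $\mathcal B(0,R+1)$, with $\log|\mathcal Z|\le CdL$. The total volume of the chosen networks' error sets tends to zero with $\eta$. So for small $\eta$, some translate $\mathcal Z'$ of $\mathcal Z$, by a vector of norm below $\rho/8$, avoids all these sets.

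For a network $f$, let $\bar f(x)$ be the value of $f$ at the point of $\mathcal Z'$ nearest to $x$, rounded to $[N]$. Ties are broken in a fixed way. Since $\rho/2+\rho/4+\rho/8<\rho$, the functions $\bar f$ include a $\rho/2$-robust memorizer of every dataset.

We count these functions as in Goldberg and Jerrum (1995). There are at most $2^P$ architectures. Fix one, together with a point of $\mathcal Z'$ and an on/off pattern of the units. Every preactivation is then a polynomial of degree at most $P$ in the parameters. So is the output minus each of the $N$ rounding thresholds.

Over all points and patterns there are at most $s=(P+N)2^P|\mathcal Z'|$ such polynomials. Their signs determine the true patterns layer by layer, and hence determine $\bar f$. By the bound of Warren (1968), $s\ge n$ polynomials of degree at most $D$ in $n$ variables have at most $(8eDs/n)^n$ sign vectors. The logarithm of the number of functions $\bar f$ is therefore at most $CP(P+dL)\le CLP^2$. ∎

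### A.2 Proof of Theorem 3.2

**The Bound on $h$.** Let $w$ be uniform in $\{\pm1\}^d$, and put $u=\rho d^{1/p}$. Some member $\phi$ of a smallest $\rho$-norming set has $\Pr[\phi(w)\ge u]\ge2^{-h(\rho)}$.

If $p\le2$, then $\|\phi\|_2\le d^{1/2-1/q}$. Hoeffding's inequality bounds this probability by $e^{-\rho^2d/2}$.

If $2<p<\infty$, choose $\theta$ with $\theta^{1-q}=u/2$. The entries with $|\phi_j|>\theta$ have absolute sum at most $u/2$, and the others have sum of squares at most $\theta^{2-q}$. Hoeffding's inequality now gives the bound $\exp(-(\rho/2)^pd/2)$.

Since also $h\ge1$, we obtain $h(\rho)=\Omega(\kappa)$ for every $p\le\infty$.

**The Bound on the Width.** Let $n$ be the largest power of two with $n\le\min\{N-1,d\}$. For unit vectors $v_1,\dots,v_n$ chosen below, give the origin label $1$ and each $2v_j$ label $2$. Let $W$ be the first weight matrix of a network $f$ with error less than $2^{-d-1}$.

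We claim that $\mathrm{dist}(v_j,\ker W)\ge\tau:=\rho/2$. Otherwise $2v_j=u+2a$ with $u\in\ker W$ and $\|a\|<\tau$. Then $\mathcal B(a,\tau)\subseteq\mathcal B(0,\rho)$ and $\mathcal B(a+u,\tau)\subseteq\mathcal B(2v_j,\rho)$. As $f(x)=f(x+u)$, the two error fractions sum to at least $2^{-d}$, a contradiction.

By duality, the row space of $W$ contains functionals $\phi_j$ with $\|\phi_j\|_q\le1$ and $\phi_j(v_j)=\tau$. The matrix $A_{jk}=\phi_j(v_k)$ has rank at most the width. We use the inequality $\mathrm{rank}\,A\ge(\mathrm{tr}\,A)^2/\|A\|_F^2$ (see Alon, 2009).

*Case I: $p\le2$.* Let $v_1,\dots,v_n$ be the rows of a Hadamard matrix of order $n$, scaled by $n^{-1/p}$. Each row of $A$ has squared Euclidean norm at most $n^{1-2/p}n^{1-2/q}=1$. So $\mathrm{rank}\,A\ge\tau^2n$.

*Case II: $p>2$.* Let $v_j=e_j$ and $k=\lfloor\tau^qn\rfloor$. We may assume $k\ge1$. In a random $k\times k$ principal submatrix, the off-diagonal sum of $|A_{jl}|^q$ has expectation at most $n(k/n)^2\le k\tau^q$.

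Fix a submatrix meeting this bound. At least half of its rows have off-diagonal $\ell_q$ norm at most $2\tau$, and hence off-diagonal $\ell_2$ norm at most $2\tau$. The principal submatrix on these rows has rank at least $k/10$.

The width is also at least $1$. So it is $\Omega(m)$, and the first layer has $\Omega(dm)$ parameters. Theorem 3.1 supplies the term $\sqrt{N\kappa}$. ∎

## Appendix B: Proofs for Section 4

Below, $\pm$ inside a sum denotes independent random signs. We use three elementary facts.

- **(F1)** $\Pr[|\sum_j\pm a_j|\ge\|a\|_2/2]\ge3/16$, by the Paley–Zygmund inequality.
- **(F2)** In any normed space, $\Pr[\|\sum_j\pm a_j\|\ge\|a_1\|]\ge1/2$, by the triangle inequality.
- **(F3)** Suppose finitely many weighted events each have probability at least $c$. Then with probability at least $c/2$, those that occur carry at least a fraction $c/2$ of the weight.

A *cross difference* is a vector $x_i-x_j$ with $y_i\ne y_j$.

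### B.1 Trees with Overlapping Cuts

Put $J=\lceil\log N\cdot\log\log N\rceil$ and $\lambda=12J+2$. The next lemma adapts the argument of Indyk (2001).

**Lemma B.1.** Let $\Psi$ be a family of real functions, called *probes*, that is closed under negation. There is a binary tree whose nodes $u$ carry nonempty sets $X_u$ of data points, such that:

1. The root carries all the points.
2. Each internal node has a probe $\psi_u$ and an integer $t_u$ between the extremes of $\psi_u$ on $X_u$. Its left and right children carry $X_u\cap\{\psi_u<t_u+3\}$ and $X_u\cap\{\psi_u\ge t_u-3\}$.
3. On each leaf, every probe varies by less than $\lambda$.
4. The sizes of the leaves sum to at most $2N$.

*Proof.* Let $\varepsilon=1/\log N$, and suppose that $\psi$ varies by at least $\lambda$ on $X_u$. After negating $\psi$ if necessary, its minimum lies at least $6J+1$ below a median.

Let $t_0=\lfloor\min\psi\rfloor+1$, and let $a_j$ be the fraction of $X_u$ on which $\psi<t_0+6j$. Then $a_0\ge1/N$ and $a_J\le1/2$. Some $j<J$ satisfies $a_{j+1}^{1+\varepsilon}\le a_j$, because otherwise $a_0<2^{-(1+\varepsilon)^J}\le1/N$.

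Cut at $t_u=t_0+6j+3$. Both children are nonempty proper subsets, and their relative sizes satisfy $a_{j+1}^{1+\varepsilon}+(1-a_j)^{1+\varepsilon}\le1$. So the recursion ends, and the sum of $|X_u|^{1+\varepsilon}$ over the leaves is at most $N^{1+\varepsilon}=2N$. ∎

Suppose we have estimates with $|\hat\psi_u-\psi_u(x_i)|\le1$ for all $u$. Give the left edge out of $u$ the *excess* $\hat\psi_u-t_u$, and the right edge the excess $t_u-\hat\psi_u$. Write $\xi_e$ for the excess of an edge $e$. Property 2 gives the following.

**(★)** Every internal node has an outgoing edge of excess at most $0$. If all edges on the path to a node have excess at most $1$, then that node carries $x_i$.

**Lemma B.2.** Suppose some nodes are *good*, the root is good, and each good internal node has a good child. Then a good leaf can be found by asking, for $O(\log N)$ adaptively chosen nodes, whether they are good.

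*Proof.* Maintain a connected set $\mathcal T$ of nodes, initially the whole tree. The invariant is that the top of $\mathcal T$ is good, and that every good child of a node of $\mathcal T$ lies in $\mathcal T$.

If $|\mathcal T|>1$, some edge splits $\mathcal T$ into two parts that each contain a constant fraction of it, since the tree is binary. Ask about the lower end of this edge. Keep the lower part if the answer is yes, and the upper part otherwise. This preserves the invariant. When one node remains, it is good and has no good child, so it is a leaf. ∎

The search has $O(N)$ possible histories. The sets $\mathcal T$ belonging to different histories of equal length are disjoint.

**Proof of Theorem 4.1(1).** Use the probes $\pm\phi/\rho$, where $\phi$ ranges over a smallest $\Gamma\rho$-norming set. Since $2\Gamma\ge\lambda$, each leaf carries a single label. Given $x$, follow edges of excess at most $0$, with $\hat\psi_u=\psi_u(x)$, and output the label of the leaf. By (★), this is a robust memorizer. The tree has fewer than $4N$ nodes, each described by $h+O(L)$ bits. ∎

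### B.2 Symmetric Norms with Short Weights

A *sign vector* has entries in $\{0,\pm1\}$.

**Lemma B.3.** Let the norm be symmetric, let $h=h(\tau)$, and let $\mathcal V$ be a set of at most $N^2$ nonzero vectors. There are $O(\log(2d)\log N)$ groups of functionals with the following properties. Each group $\alpha$ consists of a common multiple of sign vectors with disjoint supports, and comes with a positive integer $T_\alpha\le\min\{d,4h\}$.

1. Every signed sum of at most $T_\alpha$ distinct members of group $\alpha$ has dual norm at most $T_\alpha$.
2. For every $v\in\mathcal V$, some group $\alpha$ has $T_\alpha$ members $\phi$ with $|\phi(v)|\ge c\tau\|v\|/\log^2(2d)$.

*Proof.* Write $\omega(t)=\|e_1+\dots+e_t\|$ and $k=\lfloor\log(2d)\rfloor$. Averaging over the symmetries shows that a sign vector with $t$ nonzero entries has dual norm $t/\omega(t)$. In particular, this quantity is nondecreasing in $t$.

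We use two kinds of groups.

- For each power of two $T\le\min\{d,4h\}$, take the coordinate functionals multiplied by $\omega(T)$, with $T_\alpha=T$.
- Let $H=\lfloor h\rfloor$. For each power of two $t$ with $h<t\le d$, draw $H$ disjoint random buckets of $\lfloor t/H\rfloor$ coordinates, with random signs. Set $T_\alpha=\lceil c_1H\rceil$ for a small constant $c_1$, and multiply these sign vectors by $T_\alpha\omega(t)/t$. Make $C\log N$ independent groups in this way.

Both kinds satisfy property 1.

For property 2, fix $v$. Sort its coordinates by magnitude and split them into the blocks of ranks $[s,2s)$, for powers of two $s$. By the triangle inequality, for some $s$ the $s$-th largest magnitude $a$ satisfies $a\,\omega(s)\ge\|v\|/k$.

Let $w$ be a uniform sign vector with $s$ nonzero entries. Some member $\phi$ of a smallest $\tau$-norming set has $\phi(w)\ge\tau\omega(s)$ with probability at least $2^{-h}$. Split $\phi$ into blocks in the same way. Its block of ranks $[t,2t)$ has entries of magnitude at most $\omega(t)/t$. After rescaling one block, we obtain a power of two $t$ and a vector $\beta\in[-1,1]^d$ with at most $t$ nonzero entries such that
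$$\Pr[\langle\beta,w\rangle\ge u]\ge\frac{2^{-h}}k\ge e^{-2h},\qquad u:=\frac{\tau\omega(s)}{k}\cdot\frac{t}{\omega(t)}.$$
In particular, $u\le\min\{s,t\}$. It suffices to find a group with $T_\alpha$ members whose magnitude at $v$ is at least $c\,au\,\omega(t)/t$, since this is at least $c\tau\|v\|/k^2$.

Put $\nu=st/d$. For $0<\theta\le1$, Maclaurin's inequality gives
$$\mathbb E\,e^{\theta\langle\beta,w\rangle}\le\Big(1+\frac td(\cosh\theta-1)\Big)^s\le e^{\theta^2\nu}.$$
Hence $u\le2h/\theta+\theta\nu$.

*Case I: $\nu\le h$.* Taking $\theta=1$ gives $u\le3h$. Let $T$ be the largest power of two with $T\le\lceil u\rceil$, so that $u/2\le T\le\min\{s,t,4h\}$. In the corresponding group of the first kind, $T$ members have magnitude at least $a\omega(T)\ge aT\omega(t)/t$.

*Case II: $\nu>h$.* Then $t>h$, and $\theta=\sqrt{h/\nu}$ gives $u\le3\sqrt{h\nu}$. Consider a group of the second kind for this $t$. The number of the $s$ largest coordinates of $v$ in a given bucket has mean $\mu\ge\nu/(2h)\ge1/2$ and second moment at most $\mu+\mu^2$. By the Paley–Zygmund inequality and (F1), the signed sum over the bucket has magnitude at least $ca\sqrt{\nu/h}$ with constant probability.

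By (F3), this holds for $T_\alpha$ buckets at once with constant probability. After scaling, their magnitudes are at least $ca\sqrt{h\nu}\,\omega(t)/t$, as required. The repetitions and a union bound handle all of $\mathcal V$. ∎

**Proof of Theorem 4.1(2).** Apply Lemma B.3 to the cross differences, with $\tau=\Gamma\rho$. Let $\phi$ range over the signed sums of $T_\alpha$ unscaled sign vectors from one group. Take as probes the functionals $2^j\phi$, where the integer $j$ satisfies $1/2<2^j\rho\|\phi\|_*\le1$.

A probe changes by at most $1$ under a perturbation of norm below $\rho$. On each cross difference, some probe is at least $c\Gamma/\log^2(2d)\ge\lambda$. So each leaf $u$ in Lemma B.1 has a single label $y_u$. With $\hat\psi_u=\psi_u(x)$, define
$$g_u(x)=\sum_{e\text{ on the path to }u}\sigma(\xi_e),\qquad f(x)=\max_{u\text{ a leaf}}y_u\,\sigma(1-g_u(x)).$$
For $x\in\mathcal B(x_i,\rho)$, (★) shows that some leaf has $g_u=0$ and that every leaf with $g_u<1$ has label $y_i$. Thus $f(x)=y_i$.

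The sign vectors are computed with $\tilde O(d)$ nonzero weights, and each $\sigma(\xi_e)$ needs $O(h)$ more. Signed values are carried by pairs of ReLU units. Traverse the tree depth first, listing $\sigma(\xi_e)$ on entering $e$ and $-\sigma(\xi_e)$ on leaving it. The $g_u$ are prefix sums of this list. The prefix sums and the maximum take depth $O(\log N)$ and $O(N\log N)$ nonzero weights. All weights have $O(L)$ bits. ∎

### B.3 Arithmetic in Narrow Networks

A *program* acts on $\tilde O(1)$ nonnegative registers, and its input ranges over a finite set. A *step* is one of the following operations.

- Form an affine combination of registers whose value is nonnegative.
- Compare an affine combination $a$ with zero, using $\mathbf 1[a\ge0]=\sigma(a/\varepsilon+1)-\sigma(a/\varepsilon)$.
- Multiply a register $a$ by a bit $\beta$, using $\beta a=\sigma(a-H(1-\beta))$.

Only finitely many values occur, so these identities are exact for small $\varepsilon$ and large $H$. A program with $s$ steps is thus a ReLU network with $\tilde O(s)$ parameters.

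Each of the following takes $O(k)$ steps:

- selecting one of $k$ stored constants by its index;
- peeling off the integer digits of a number below $2^k$, which leaves its fractional part;
- multiplying a register by a $k$-bit integer;
- long division with a quotient below $2^k$.

A Boolean circuit of size $s$ takes $\mathrm{poly}(s)$ steps, with its wires stored as the digits of one register.

**Rounding the Input.** Suppose we are given $M$ linear forms on $\mathcal B(0,R+1)$, to be rounded to a grid with at most $2^w$ values, where $w=\tilde O(1)$. The first layer computes the forms. Then $O(w)$ layers of width $O(M)$ peel off their digits and pack all the digits into one integer. This takes $\tilde O(Md+M^2)$ parameters.

With the comparisons above, the result is correct unless a form is within $\varepsilon$ grid steps of a grid point. We shift the grid so that it avoids zero. The volume of the exceptional set then tends to zero with $\varepsilon$. This is the only source of error in the constructions below, and threshold units remove it.

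### B.4 Proof of Theorem 4.1(3)

Here $\mathrm{poly}$ denotes a polynomial in $d$ and $L$.

**Stage I (Reduction to a Majority Vote).** Apply Lemma B.3 to the cross differences, with $\tau=\Gamma\rho$. Divide all the functionals by $\rho\Xi$, where $\Xi=C\log^3(Nd)$, and call the results *features*. There are $M=\tilde O(d)$ of them.

By property 1, a perturbation of norm below $\rho$ moves at most $2T_\alpha/\Xi$ features of group $\alpha$ by more than $1/2$. By property 2 and the choice of $\Gamma$, each cross difference has $T_\alpha$ features of magnitude at least $\lambda$ in some group $\alpha$.

Form $T=\max_\alpha T_\alpha\le\min\{d,4h\}$ random sets of features. Each set includes each feature of group $\alpha$ independently, with probability $\min\{1,C\log(Nd)/T_\alpha\}$. By Chernoff and union bounds, we may fix sets with two properties:

- every set contains, for each cross difference, a feature of magnitude at least $\lambda$;
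- each feature of group $\alpha$ lies in at most $CT\log(Nd)/T_\alpha$ sets.

Call a set *clean* for a given perturbation if none of its features moves by more than $1/2$. Summing over the groups shows that at least $0.9T$ sets are clean, provided the constant in $\Xi$ is large.

For each set, apply Lemma B.1 with its features and their negatives as probes. The leaves have single labels. Round the features of the input to accuracy $1/2$, and go left exactly when the left excess is at most $0$. By (★), every clean tree returns the correct label.

**Stage II (Tables).** Search each tree by Lemma B.2, calling a node good if this walk reaches it. A question concerns the path from the top of $\mathcal T$ to a node of $\mathcal T$. It is answered by checking the strongest upper and lower bound on each feature along this path. These are at most $\min\{2M,|\mathcal T|\}$ inequalities.

For each history, store a *record* containing these inequalities and the addresses of the two next records. A final record contains a label. The sets $\mathcal T$ in one round are disjoint, so the records of one tree have $\tilde O(N)$ bits in total.

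Choose a page size $b=\tilde O(d)$ that is at least $d+L$ and at least the length of any record. Greedy packing stores the records of each tree in a table of $n=\tilde O(1+N/b)$ pages, with no record split. It remains to fetch one page from each of the $T$ tables, in each of $s=O(\log N)$ rounds.

**Stage III (Storing the Pages).** Let $k=2T^2+\lceil\sqrt{TN}/b\rceil$, and fix $k$ primes between $2^b$ and $2^{Cb}$. Divide each table into batches of at most $k$ pages. Assign the pages of a batch to the primes by a uniformly random cyclic shift, independently for all batches.

By the Chinese remainder theorem, a batch is stored as one integer of $O(kb)$ bits whose residues are its pages. Call this integer a *word*. There are $T\lceil n/k\rceil=\tilde O(\sqrt{TN}+T)$ words.

Fix a request consisting of one page from each table. The $T$ assigned primes are independent and uniform. Call a table a *repeat* if its prime equals that of an earlier table. Put $a=\lceil T/(10s)\rceil$. The probability of at least $a$ repeats is at most $\binom Ta(T/k)^a\le2^{-a}$.

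Store $\lceil10s\log(2n)\rceil$ copies of all the tables, with independent shifts. A fixed request has at least $a$ repeats in every copy with probability at most $(2n)^{-T}$. There are $n^T$ requests. So we may fix the shifts such that every request has fewer than $T/(10s)$ repeats in some copy.

**Stage IV (Fetching the Pages).** In each round, the program selects the shifts of the requested words and finds such a copy. It abandons the trees that are repeats. Trees that have finished or have been abandoned make arbitrary requests.

For the tables $t$ that are not repeats, let $W_t$ and $\mathfrak m_t$ be the requested word and its prime. The program computes
$$\Pi=\prod_t\mathfrak m_t,\qquad Z=\sum_t\frac{\Pi}{\mathfrak m_t}W_t,$$
and reduces $Z$ modulo $\Pi$. We have $Z\equiv(\Pi/\mathfrak m_t)W_t\pmod{\mathfrak m_t}$, and $\Pi/\mathfrak m_t$ is invertible modulo $\mathfrak m_t$. So a Boolean circuit of size $\mathrm{poly}$ recovers all the requested pages from the remainder.

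Selecting the words and shifts takes $\tilde O(\sqrt{TN}+T)$ steps, and selecting the primes takes $O(Tk)$. Each multiplier $\Pi/\mathfrak m_t$ has $O(Tb)$ bits, so the multiplications take $\mathrm{poly}$ steps. The single long division takes $O(kb)$ steps. All other operations are Boolean computations of size $\mathrm{poly}$.

Since $T\le b$, a round costs $\tilde O(\sqrt{TN})+\mathrm{poly}$. At least $0.8T$ trees are clean and never abandoned, so a majority vote gives the correct label. Rounding the input adds $\tilde O(d^2)$ parameters. ∎

### B.5 Dimension Reduction for $\ell_p$

**Lemma B.4.** Let $\tau\in(0,1)$.

(a) For every finite set $\mathcal V$ there are linear maps $S_1,\dots,S_G:\ell_p^d\to\ell_p^K$ of norm at most $1$, with
$$K\le1+2\tau^rd,\qquad GK\le C(1+\tau^{r'}d)\log(2d)\log(2|\mathcal V|),$$
such that $\max_g\|S_gv\|_p\ge c\tau\|v\|_p/\log(2d)$ for all $v\in\mathcal V$.

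(b) For every dataset there are $G\le C(1+\tau^{r'}N)\log N$ functionals $S_g$ of norm at most $1$ such that $\max_g|S_gv|\ge c\tau/(\lambda\log(2d))$ for every cross difference $v$.

*Proof.* In each case we give a random construction that succeeds for a fixed $v$ with constant probability. Independent repetitions then handle all $v$.

*Part (a), $p\le2$.* Split the coordinates into $K=\lceil d/b\rceil$ buckets of size at most $b=\lfloor\tau^{-2}\rfloor$. Map $v$ to the vector of its randomly signed bucket sums, multiplied by $b^{-1/q}$. This map has norm at most $1$ by Hölder's inequality.

Within a bucket, the $\ell_2$ norm is at least $b^{1/2-1/p}$ times the $\ell_p$ norm. By (F1) and (F3), with constant probability the image has norm at least $cb^{-1/2}\|v\|_p\ge c\tau\|v\|_p$.

*Part (a), $p>2$.* Split the coordinates into $G_0=\min\{d,\lfloor\tau^{-p}\rfloor\}$ blocks, padded to length $K=\lceil d/G_0\rceil$. Sorting the block norms shows that, for some power of two $s\le G_0$, at least $s$ blocks of $v$ have norm at least $(s\log(2d))^{-1/p}\|v\|_p$.

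For every power of two $s\le G_0$, sample $\lceil G_0/s\rceil$ blocks. Group them into buckets of at most $b=\lfloor(\tau s^{1/p})^{-q}\rfloor\ge1$ blocks. Each bucket gives a map into $\ell_p^K$, namely $b^{-1/q}$ times the randomly signed sum of its blocks. Its norm is at most $1$.

For the right $s$, one of the large blocks is sampled with probability at least $1-1/e$. By (F2), its map then has norm at least $\tau\|v\|_p/\log(2d)$ at $v$ with probability at least $1/2$.

The number of maps for each $s$ is at most $1+4G_0\tau^qs^{q/p-1}\le1+4G_0\tau^q$. Since $G_0K\le2d$ and $K\le1+2\tau^qd$, the bound on $GK$ follows.

*Part (b).* Apply Lemma B.1 to all probes $\lambda\phi/2$ with $\|\phi\|_q\le1$. Two differently labeled points never share a leaf. Follow them down the tree for as long as they share a child. At the last node, their probe values differ by more than $6$. We thus have at most $2N$ functionals $\phi_u$ of norm at most $1$ such that every cross difference has $|\phi_u(v)|\ge12/\lambda$ for some $u$.

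Group these functionals into buckets of size at most $b=\lfloor\tau^{-r'}\rfloor$, and form randomly signed sums. Khintchine's inequality gives
$$\mathbb E\Big\|\sum\pm\phi_u\Big\|_q\le C\sqrt{\log(2d)}\,b^{1/r'}\le C\sqrt{\log(2d)}/\tau.$$
For $q>\log(4d)$, this follows by comparison with the exponent $\log(4d)$.

By Markov's inequality and (F2), with probability at least $1/4$ the relevant sum has norm at most four times this bound and magnitude at least $12/\lambda$ at $v$. Normalize each nonzero sum. ∎

### B.6 Summing Many Tests at Once

The input of the next program consists of a $w$-bit integer $a$ and $G$ blocks of $K$ integers $z_{g,j}$. The $z_{g,j}$ have $w$ bits each and are packed into one register. A *step sum* on block $g$ is a function
$$F(z)=c_0+\sum_{j\le K}\sum_{l\le A}c_{jl}\,\mathbf 1[z_{g,j}\ge\theta_{jl}]$$
with integer coefficients. A *test* is a function $\mathbf 1[a\in I]\,Q(F(z))$, where $I$ is an interval and $Q$ is an integer polynomial of degree at most $D$.

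**Lemma B.5.** Let $T_1,\dots,T_n$ be tests with $\sum_u|T_u|\le2^w$ on all inputs. Suppose $n,K,A,D\le2^w$ and $w,A,D=\tilde O(1)$. Then a program decides whether $\sum_uT_u>0$ in $\tilde O(\sqrt{nK}+GK)$ steps.

*Proof.* Put $k=\lceil\sqrt{nK}\rceil$. There are distinct primes $\mathfrak m_1,\dots,\mathfrak m_k$ in an interval $[\mu,\mu(1+2^{-w-2})]$ with $2^{w+2}\le\mu\le2^{Cw}$. To see this, apply Chebyshev's bound to $[X,2X]$ for a suitable $X=2^{O(w)}$, and divide this interval into $2^{w+2}$ equal parts. Let $\Pi=\prod_i\mathfrak m_i\le2^{Cwk}$.

Arrange the tests in at most $n/k+G$ batches of $k$ tests on a common block, padding with zero tests. Any interval of $w$-bit integers is a disjoint union of at most $2w$ dyadic intervals. In terms of the bits $y_1,\dots,y_w$ of $y$, its indicator therefore has the form
$$E(y)=\sum_{e=1}^{2w}\prod_{b=1}^w\chi_{e,b}(y_b),\qquad \chi_{e,b}:\{0,1\}\to\{0,1\}.$$
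All tests in a batch are thus instances of the single expression
$$E_0(a)\sum_{s=0}^Dq_s\Big(c_0+\sum_{j,l}c_{jl}E_{jl}(z_{g,j})\Big)^s.\tag{1}$$
They differ only in the integer constants $q_s$, $c_0$, $c_{jl}$, $\chi_{e,b}(0)$ and $\chi_{e,b}(1)$.

Replace each constant by the integer in $[0,\Pi)$ that agrees modulo $\mathfrak m_i$ with the constant of the $i$-th test, for every $i$. The new value of (1) is a nonnegative integer congruent to the $i$-th test modulo $\mathfrak m_i$. Each monomial contains $O(Dw)$ constants, so this integer has $O(Dw^2k)=\tilde O(k)$ bits.

A register can be multiplied by this value in $\tilde O(K)$ steps. A factor $\chi(y_b)$ is a choice between two constant multiples. A product is handled one factor at a time. A sum is handled by saving the incoming register and accumulating the summands. Sums are nested to constant depth, so $O(1)$ extra registers suffice.

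Each pass through the inner sum peels the coordinates, in order, off a copy of the block. The blocks are peeled off the input in order, at total cost $\tilde O(GK)$. Hence the sum $Z$ over all batches is obtained in $\tilde O((n/k+G)K)$ steps.

Let $s_i$ be the sum of the $i$-th tests of all batches. Then $Z\equiv s_i\pmod{\mathfrak m_i}$ and $\sum_i|s_i|\le2^w$. It follows that
$$\mathrm{frac}\Big(\frac12+Z\sum_i\frac1{\mathfrak m_i}\Big)=\frac12+\sum_i\frac{s_i}{\mathfrak m_i},\qquad \Big|\mu\sum_i\frac{s_i}{\mathfrak m_i}-\sum_is_i\Big|\le\frac14.$$
The fractional part is computed in $\tilde O(k)$ steps. It is at least $1/2+1/(2\mu)$ exactly when the integer $\sum_is_i$ is positive. ∎

With singleton intervals and constant polynomials, the lemma also looks up a bit in a table with $O(N)$ keys $a$.

### B.7 Proof of Theorem 4.3

The lower bound is Theorem 3.2. For the upper bound, put $\Lambda=4\lambda+2$ and $\gamma=(1-\rho)/8$. Throughout, the input $x$ lies in $\mathcal B(x_i,\rho)$.

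**Stage I (Projection and Rounding).** In the small regime, apply Lemma B.4 with $\tau=\Gamma\rho$. Use part (a) on the cross differences if $N\ge d$, and part (b), with $K=1$, otherwise. Set $z_g(x)=S_gx/\rho$. Each cross difference $v$ then has $\max_g\|z_g(v)\|_p\ge\Lambda$.

In the large regime, take $G=1$, $K=d$ and $z_1(x)=x$.

In both regimes, $K=\tilde O(\kappa)$ and $M:=GK=\tilde O(m)$. Round all coordinates to a grid of mesh $\gamma/K$, as in B.3. The rounded blocks satisfy
$$\|\hat z_g-z_g(x)\|_p\le\gamma,\qquad \|\hat z_g-z_g(x_i)\|_p\le2.$$

**Stage II (Bounded Probes).** Consider a block $g$ and two data points whose images $a,b$ under $z_g$ satisfy $\|b-a\|_p\ge\Lambda$. Put $v=(b-a)/\|b-a\|_p$ and $\omega_j=|v_j|^p$. When $p=\infty$, we have $K=1$ and take $\omega_1=1$.

For $v_j\ne0$, let $\zeta_j(z)$ be $(z_j-a_j)/v_j$ clipped to $[0,\Lambda]$. By Hölder's inequality, $\sum_j\omega_j\zeta_j$ is $1$-Lipschitz on $\ell_p^K$. It equals $0$ at $a$ and $\Lambda$ at $b$. Define
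$$F=\sum_{j:v_j\neq0}\lfloor K\Lambda\omega_j\rfloor\,\lfloor\zeta_j\rfloor,\qquad \psi=\frac{F}{4K\Lambda}.$$
Then $0\le\sum_j\omega_j\zeta_j-4\psi\le2$. Consequently,
$$\psi(b)-\psi(a)\ge\lambda,\qquad |\psi(\hat z_g)-\psi(z_g(x_i))|\le1,\qquad 0\le\psi\le\Lambda/4.$$
On the grid, $F$ is a step sum with $A=\Lambda$.

Apply Lemma B.1 to all these probes and their negatives. On each leaf, the images under every $z_g$ have diameter less than $\Lambda$. The estimates computed from $\hat z$ satisfy (★), and all excesses lie in $[-\Lambda,\Lambda]$.

**Stage III (Finding a Leaf).** Let $D=\lceil(\Lambda+1)\ln(4N)\rceil$, and give each edge the penalty
$$\pi_e=\Big(\frac{\Lambda+\xi_e}{\Lambda+1}\Big)^D\ge0.$$
It is at most $1/(4N)$ if $\xi_e\le0$, and greater than $1$ if $\xi_e>1$. Call a node good if the edges on its path satisfy
$$\sum_e\Big(\pi_e-\frac1{4N}\Big)\le0.\tag{2}$$
The root is good, and each good internal node has a good child. A path has fewer than $2N$ edges, so the penalties on the path to a good node sum to less than $1$. By (★), every good node carries $x_i$.

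Number the nodes in preorder. An edge lies on the path to node $a$ exactly when $a$ belongs to a fixed interval. After multiplication by $4N(4K\Lambda(\Lambda+1))^D$, the left side of (2) is a sum of $O(N)$ tests of magnitude $2^{\tilde O(1)}$.

So Lemma B.5 decides whether a given node is good in $\tilde O(\sqrt{NK}+M)$ steps. The same lemma looks up, bit by bit, the node that the search of Lemma B.2 assigns to a history. Within the same bound, the program finds a leaf carrying $x_i$.

**Stage IV (Reading the Label).** In the small regime the leaf has a single label, which we look up.

In the large regime, every point $x_k$ of the leaf has $\Delta_k:=\|\hat z_1-x_k\|_p^p\le Y:=\lceil(\Lambda+2)^p\rceil$. Round each of the $d$ summands of $\Delta_k$ down to the set
$$\{0\}\cup\big(\{(\gamma/d)(1+\gamma)^l:l\ge0\}\cap[0,Y]\big),$$
and then down to a multiple of $1/\lceil d/\gamma\rceil$. Call the resulting sum $\Delta_k'$. Then $\lceil d/\gamma\rceil\Delta_k'$ is a step sum with $A=\tilde O(1)$, and
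$$\frac{\Delta_k}{1+\gamma}-2\gamma\le\Delta_k'\le\Delta_k.$$

We have $\Delta_i'\le(\rho+\gamma)^p\le1$. If $y_k\ne y_i$, then $\Delta_k\ge2-\rho-\gamma=1+7\gamma$, and so $\Delta_k'\ge1+\gamma$. With $D'=\lceil(Y/\gamma)\ln(2N)\rceil$, the nonnegative weight
$$\Big(\frac{Y-\Delta_k'}{Y-1}\Big)^{D'}$$
is at least $1$ for $k=i$, and at most $1/(2N)$ when $y_k\ne y_i$.

For each binary digit of the label, sum these weights over the leaf, with signs given by that digit of $y_k$. The sign of the sum gives the digit of $y_i$. After clearing denominators, this is an instance of Lemma B.5, with one test for each leaf and each point on it. There are at most $2N$ such tests.

The total number of parameters is $\tilde O(Md+M^2+\sqrt{NK})=\tilde O(dm+\sqrt{N\kappa})$.

**Removing the Error.** We take a median of shifted copies, a device used by Lu et al. (2021). Use $2M+1$ grids, shifted by the multiples of $1/(2M+1)$ of a grid step. Round with $\varepsilon<1/(4M+2)$. Each of the $M$ coordinates can then fail on at most one grid. So at least $M+1$ copies of the program output $y_i$, and the median equals $y_i$.

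Perform the roundings one after another in width $O(M)$, which takes $\tilde O(Md+M^3)$ parameters. Then run the programs side by side in width $\tilde O(M)$, which takes $\tilde O(M^2(\sqrt{NK}+M))$. A sorting network computes the median with $O(M^3)$ more parameters. This proves the bound on $P^\star_{\rm ex}$. ∎

### B.8 Proof of Corollary 4.2

Storing each point to accuracy $(1-\rho)/2$ and using the nearest neighbor rule shows that $B^\star(\rho)=\tilde O(Nd)$ for every norm. This proves the general bound, and the $\ell_p$ upper bound for $p<\infty$, when $\rho\ge c/(\Gamma\log(2d))$. For smaller $\rho$ we use Theorem 4.1(1), so it suffices to bound $h$.

**Every Norm.** We follow the tensor argument of Barvinok (2014). Let $\tau\le1/3$ and $k=\lceil2e\tau^2d\rceil$. The tensors $\pm\phi^{\otimes k}$ with $\|\phi\|_*\le1$ span a space of dimension $n=\binom{d+k-1}k$.

By John's theorem, there are at most $n^2$ of these tensors on which every linear form attains at least $n^{-1/2}$ times its maximum magnitude over all of them. Apply this to the forms $v^{\otimes k}$. The corresponding functionals and their negatives are then $n^{-1/(2k)}$-norming. Since $n^{1/k}\le e(1+d/k)\le\tau^{-2}$, we get
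$$h(\tau)\le1+2k\log d.$$

**The $\ell_p$ Norms.** Let $\tau\le c/\log(2d)$. Apply Lemma B.4(a), with parameter $C\tau\log(2d)$, to a $\tau$-net of the unit sphere. This gives $\max_g\|S_gv\|_p\ge4\tau$ on the net.

Compose the $S_g$ with a $1/2$-norming set of $\ell_p^K$ of size at most $5^K$. The result is a $\tau$-norming set of size at most $G5^K$. Taking $\tau=\Gamma\rho$ gives $h(\Gamma\rho)=\tilde O(\kappa)$. For $p=\infty$, the signed coordinates give $h(\tau)\le\log(2d)$ for every $\tau<1$.

Theorems 3.1 and 3.2 give the matching lower bound. ∎
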